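# PAC Portfolio Bandits and the Price of a Risk Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence identification of the best convex combination of $K$ arms under a risk constraint. The arms take values in $[0,1]$ and may be arbitrarily dependent, and a pull reveals only the return of the chosen combination. We ask how the worst-case sample complexity depends on the way risk is measured. Among all Wasserstein-Lipschitz risk functionals, we characterize those for which $\tilde O(K)$ pulls suffice at every threshold and every fixed accuracy. They are exactly the functionals that never reward a mean-preserving spread; every other one needs $\Omega(K^2)$ pulls at some threshold and accuracy. For rank-dependent utilities with Lipschitz utility and weighting functions, we determine the worst-case exponent of $K$ completely. It is $1$ in the concave case, $2$ in the remaining convex cases, the degree for the remaining polynomial expected utilities, and infinite otherwise. Finally, we treat quantile (value at risk) constraints. If the threshold may not be relaxed, no learner exists at small accuracies. If the threshold, the level and the mean are all relaxed by a small $\epsilon$, the exponent of $K$ lies between $\Omega(1/\epsilon)$ and $O(\epsilon^{-1}\ln(1/\epsilon))$.

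## 1 Introduction

In the *fixed confidence pure exploration* problem, a learner samples $K$ unknown distributions until it can name one whose mean is nearly the highest. At fixed accuracy and confidence, this takes $\Theta(K)$ pulls (Even-Dar *et al.* 2006; Mannor and Tsitsiklis 2004). David *et al.* (2018) added a constraint on a quantile of the returned arm and showed that the cost remains nearly linear in $K$. Many other risk criteria have been studied for single arms (e.g., Cassel *et al.* 2018; Agrawal *et al.* 2021).

David *et al.* close with an observation that is special to the constrained problem: once risk is limited, a convex combination of arms can beat every admissible single arm. The natural object to identify is therefore a *portfolio*. Its risk depends on the joint law of the arms, which pulls of single arms cannot reveal. We accordingly let the learner pull any portfolio and observe its return, and we ask which risk constraints can be learned in this way, and at what cost. The answer turns out to be governed by classical notions of attitude to risk.

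Two lines of work are closest to ours. Du *et al.* (2021) study this feedback for the mean-variance objective and bound the cumulative regret. More generally, criteria that are concave in the portfolio can be optimized with polynomially many pulls by zeroth-order methods (Belloni *et al.* 2015). These results do not say whether concavity is needed.

Chen *et al.* (2021) study adversarial combinatorial bandits in which the reward is a known function of a sum of $s$ arms. In our notation, they obtain regret $\tilde\Theta(\sqrt{K^dT})$ when the function is a polynomial of degree $d<s$, and $\Theta(\sqrt{K^sT})$ for other smooth functions. The role of the degree in our results parallels theirs. In their model, however, sparsity is imposed on the learner, so even concave functions are hard. Our learner may diversify freely and sees an exact real number, so a hard instance must itself make sparse portfolios optimal. Our main construction does this for every Lipschitz utility that is neither convex nor concave.

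Our results concern long-only portfolios of arbitrarily dependent arms in $[0,1]$. The lower bounds are information-theoretic.

**1)** We characterize the Wasserstein-Lipschitz functionals whose sample complexity is nearly linear in $K$ at every threshold and fixed accuracy. They are exactly the *risk-averse* functionals in the sense of Rothschild and Stiglitz (1970). All others need $\Omega(K^2)$ pulls for some threshold and accuracy. No convexity or differentiability is assumed.

**2)** We find the exact worst-case exponent of $K$ for every rank-dependent utility with Lipschitz utility and weighting functions. A bound polynomial in $K$ and $1/\epsilon$ holds at all thresholds only if both functions are concave, both are convex, or the criterion is a polynomial expected utility. For example, the mean of the worst 5% of outcomes has exponent $1$. The mean of the outcomes between the first and fifth percentiles has infinite exponent.

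**3)** For quantile constraints with fixed level and threshold, we show that the relaxation of David *et al.*, which loosens the level but not the threshold, makes learning impossible at small accuracies. With a small threshold slack $\gamma$ and accuracy $\epsilon$, the exponent of $K$ is $O(\gamma^{-1}\ln(1/\epsilon))$ and $\Omega(\min\{1/\gamma,1/\epsilon^2\}+\ln(1/\epsilon))$. These bounds match up to a constant for fixed $\gamma$, and up to a logarithm for $\gamma=\epsilon$.

## 2 Problem Formulation

The rewards of the $K$ arms form a random vector $X\in[0,1]^K$ with unknown law $\nu$. A *portfolio* is a point $w$ of the probability simplex, whose vertices are $e_1,\dots,e_K$. Its return $Y_w=\langle w,X\rangle$ has law $\nu_w$ and mean $\mu(w)$.

We identify a law on $[0,1]$ with its CDF. The Wasserstein distance is $W_1(F,G)=\int_0^1|F-G|$, which is at most the total variation distance $\mathrm{TV}(F,G)$. Risk is measured by a known functional $U$ of the law of the return, with larger values being safer.

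**Definition 1.** *$U$ is* Lipschitz *if $|U(F)-U(G)|\le L\,W_1(F,G)$ for some $L\ge1$ and all $F,G$. Write $F\preceq G$ if $\int\phi\,dF\le\int\phi\,dG$ for all continuous convex $\phi$. Then $U$ is* risk-averse *if $F\preceq G$ implies $U(F)\ge U(G)$.*

To check $F\preceq G$, it suffices to test the functions $\phi(y)=|y-t|$ for $t\in[0,1]$.

**Definition 2** (Quiggin 1982)**.** *Let $u$ and $g$ be nondecreasing Lipschitz functions on $[0,1]$, with $u$ nonconstant, $g(0)=0$ and $g(1)=1$. The associated* rank-dependent utility *is*

$$U(F)=\int_0^1u(F^{-1}(\tau))\,dg(\tau)=u(1)-\int_0^1g(F(y))\,u'(y)\,dy. \tag{1}$$

Such a functional is Lipschitz. Affine $g$ gives expected utility. The choice $u(y)=y$ gives the distortion risk measures, up to sign; expected shortfall at level $\tau_0$ has $g(\tau)=\min\{\tau/\tau_0,1\}$.

The learner is given a threshold $\beta$, an accuracy $\epsilon$ and a confidence parameter $\delta$. A portfolio is *feasible* if $U(\nu_w)\ge\beta$. We consider laws $\nu$ for which a feasible portfolio exists, and let $\mu^*$ be the highest feasible mean. A portfolio is an *$\epsilon$-correct answer* if

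$$U(\nu_w)\ge\beta-\epsilon\qquad\text{and}\qquad\mu(w)\ge\mu^*-\epsilon .$$

In each round, the learner chooses a portfolio $w$ and observes a fresh sample from $\nu_w$. After a random number $T$ of rounds, it returns a portfolio. It is *$(\epsilon,\delta)$-correct* if, for every such $\nu$, it returns an $\epsilon$-correct answer with probability at least $1-\delta$.

Let $N_U(K,\epsilon)$ be the supremum over $\beta$ of the minimax value of $\mathbb E[T]$ among $(\epsilon,1/4)$-correct learners. The *exponent* of $U$ is

$$\omega(U)=\sup_{\epsilon>0}\ \limsup_{K\to\infty}\frac{\ln N_U(K,\epsilon)}{\ln K}.$$

Thus $\omega(U)=\infty$ rules out every bound of the form $C(\epsilon)K^{O(1)}$. Our main result combines the lower bounds of Section 3 with the algorithms of Section 4.

**Theorem 3.** *Let $U$ be Lipschitz. If $U$ is risk-averse, then $\omega(U)=1$, and otherwise $\omega(U)\ge2$. If $U$ is a rank-dependent utility as in Definition 2, then $\omega(U)$ is as follows.*

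| Case | Condition | $\omega(U)$ |
|---|---|---|
| (i) | $u$ and $g$ are concave | $1$ |
| (ii) | $u$ and $g$ are convex, and not both affine | $2$ |
| (iii) | $g$ is affine, and $u$ is a polynomial of degree $D$ that is neither convex nor concave on $[0,1]$ | $D$ |
| (iv) | none of the above | $\infty$ |

*In cases (i)–(iii), $K^{\omega(U)}\ln(K/\delta)\,\mathrm{poly}(1/\epsilon)$ pulls suffice.*

Quantiles are not Lipschitz and need their own formulation. Fix $\alpha,\beta\in(0,1)$ and call $w$ feasible if $\mathbb P(Y_w\ge\beta)\ge\alpha$. For a slack $\gamma\ge0$, a correct answer is a portfolio with

$$\mathbb P(Y_w\ge\beta-\gamma)\ge\alpha-\epsilon\qquad\text{and}\qquad\mu(w)\ge\mu^*-\epsilon .$$

We denote the minimax sample complexity at $\delta=1/4$ by $N_{\alpha,\beta}(K,\epsilon,\gamma)$. Up to the convention for ties, $\gamma=0$ is the relaxation of David *et al.* (2018).

## 3 Lower Bounds

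Section 3.1 gives the change of measure on which the bounds rest. We apply it to Lipschitz functionals in Section 3.2, to rank-dependent utilities in Section 3.3, and to quantiles in Section 3.4.

### 3.1 Planted Hypotheses

Fix integers $1\le d\le s\le K$, put $n=\lfloor K/s\rfloor$, and choose disjoint blocks $B_1,\dots,B_s$ of $n$ arms each. For $\theta\in\Theta=B_1\times\dots\times B_s$, let $w^\theta$ be the uniform portfolio on the arms $\theta_1,\dots,\theta_s$. For $\xi\in\{\pm1\}^K$, write $\xi_\theta=(\xi_{\theta_1},\dots,\xi_{\theta_s})$.

A *planted family of order $d$* is specified by:

- a probability $p\in(0,1]$ and a law $Q$ on $[0,1]^K$;
- a width $\kappa>0$ and a map $x:\{\pm1\}^K\to[\kappa/2,1-\kappa/2]^K$;
- a function $f:\{\pm1\}^s\to[-1/2,\infty)$ whose Fourier coefficients $\hat f(I)$ vanish for $|I|<d$.

With probability $1-p$, the vector $X$ is drawn from $Q$. Otherwise $X=x(\xi)+Z\mathbf 1$, where $Z$ is uniform on $[-\kappa/2,\kappa/2]$ and independent of $\xi$. Under the null hypothesis $\nu^0$, the vector $\xi$ is uniform. Under $\nu^\theta$, it has density $1+f(\xi_\theta)$ with respect to the uniform law. Norms and Fourier coefficients refer to the uniform law.

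The next lemma adapts the Parseval argument for statistical queries (Blum *et al.* 1994; see also Steinhardt *et al.* 2016).

**Lemma 4.** *Suppose that every $\nu^\theta$ has a feasible portfolio, and that every correct answer $w$ for $\nu^\theta$ satisfies $\mathrm{TV}(\nu^0_w,\nu^\theta_w)\ge\Delta$. Put $\iota=2\|f\|_2^2/(\kappa n^d)$. If $\iota\le\Delta^2/2$, then every learner that is correct with probability at least $3/4$ has $\mathbb E[T]\ge1/(32\iota)$ under some $\nu^\theta$.*

*Proof.* Write $\mathrm{avg}_\theta$ for the average over $\Theta$. We first show that, for every portfolio $w$,

$$\mathrm{avg}_\theta\,\mathrm{KL}(\nu_w^0\,\|\,\nu_w^\theta)\le\iota. \tag{2}$$

By joint convexity of KL, we may assume $p=1$. Let $\phi_y(\xi)=\kappa^{-1}\mathbf 1\{|y-\langle w,x(\xi)\rangle|\le\kappa/2\}$. With $\xi$ uniform, the densities of $\nu_w^0$ and $\nu^\theta_w$ are

$$q_0(y)=\mathbb E\,\phi_y(\xi),\qquad q_\theta(y)=q_0(y)+\sum_{|I|\ge d}\hat f(I)\,\hat\phi_y(\theta_I),$$

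where $\theta_I=\{\theta_i:i\in I\}$. A given set of arms can equal $\theta_I$ for at most one $I$, and it then does so for a fraction $n^{-|I|}$ of all $\theta$. Cauchy–Schwarz and Parseval therefore give

$$\mathrm{avg}_\theta\,(q_\theta(y)-q_0(y))^2\le\frac{\|f\|_2^2}{n^{d}}\,\mathbb E\,\phi_y^2=\frac{\|f\|_2^2}{\kappa n^d}\,q_0(y).$$

Since $q_\theta\ge q_0/2$, the divergence is at most $\int(q_\theta-q_0)^2/q_\theta\le2\int(q_\theta-q_0)^2/q_0$. These integrals run over $\{q_0>0\}\subseteq[0,1]$, so (2) follows.

Now suppose that $\mathbb E[T]\le N$ under every $\nu^\theta$. Let $\mathcal E_\theta$ be the event that the learner stops within $\lfloor4N\rfloor$ rounds with an answer that is correct for $\nu^\theta$. Markov's inequality gives $\mathbb P_\theta(\mathcal E_\theta)\ge1/2$.

By (2) and Pinsker's inequality, a fixed $w$ is correct for at most a fraction $\iota/(2\Delta^2)\le1/4$ of all $\theta$. Hence $\mathrm{avg}_\theta\,\mathbb P_0(\mathcal E_\theta)\le1/4$.

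By the chain rule and (2), the laws of the first $\lfloor 4N\rfloor$ rounds under $\nu^0$ and $\nu^\theta$ have average divergence at most $4N\iota$. The inequalities of Pinsker and Jensen yield $1/4\le\sqrt{2N\iota}$, which is the claim. □

### 3.2 Lower Bound for General Lipschitz Functionals

We linearize $U$ using a weak form of the local utility functions of Machina (1982).

**Definition 5.** *A Lipschitz function $\ell$ on $[0,1]$ is a* local utility *of $U$ if, for every $r>0$, there are a law $F$, a weight $\eta\in(0,1]$ and a number $c$ such that*

$$\Big|U\big((1-\eta)F+\eta G\big)-c-\eta\int\ell\,dG\Big|\le r\eta\qquad\text{for all laws }G. \tag{3}$$

**Theorem 6.** *Let $U$ be Lipschitz. In each of the following cases, there is an $\epsilon>0$ such that $N_U(K,\epsilon)=\Omega(K^s)$ as $K\to\infty$.*

*(a) $s=1$.*

*(b) $s=2$, and $U$ has a local utility that is not concave. This holds whenever $U$ is not risk-averse.*

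*(c) $U$ has a local utility that is not convex, not concave, and not a polynomial of degree less than $s$.*

*Proof.* For (a), take $\beta=\min U$, $p=1$, $\kappa=1/2$, $x_k(\xi)=1/2+\xi_k/4$ and $f(\xi_1)=\xi_1/2$. All null means equal $1/2$, while $\mu^*=5/8$ under each $\nu^\theta$. Lemma 4 applies with $\epsilon=\Delta=1/16$.

The second sentence of (b) is Lemma 7 below. We prove the rest in four steps, writing $\ell$ for the local utility.

**Step 1: Reduction to a gap for $\ell$.** Suppose there are constants $\kappa,\Gamma>0$ and $b,v$, independent of $K$, and for each $K\ge s$ a planted family with $f=\pm\frac12\xi_1\cdots\xi_s$, such that:

- **(G1)** under each $\nu^\theta$, some portfolio has $\mathbb E\,\ell(Y_w)\ge b$ and $\mu(w)\ge v$;
- **(G2)** under $\nu^0$, every portfolio has $\mathbb E\,\ell(Y_w)\le b-\Gamma$ or $\mu(w)\le v-\Gamma$.

Take $F,\eta,c$ from (3) with $r=\Gamma/4$. Modify every hypothesis so that, with probability $1-\eta$, all arms return one common draw from $F$. The result is again a planted family of order $s$. Set

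$$\epsilon=\eta\Gamma/4,\qquad\beta=c+\eta b-\epsilon,\qquad v'=(1-\eta)\int y\,dF+\eta v.$$

Under each modified $\nu^\theta$, there is a feasible portfolio with mean at least $v'$. Under the modified null, every portfolio has $U\le\beta-2\epsilon$ or mean at most $v'-4\epsilon$.

For a correct answer, either $U$ or the mean therefore differs from its null value by at least $\epsilon$. Lemma 4 with $\Delta=\epsilon/L$ gives $N_U(K,\epsilon)\ge\kappa\lfloor K/s\rfloor^s/16$ for large $K$. It remains to establish (G1) and (G2).

**Step 2: A law that rewards holding exactly $s$ arms.** Let $\ell$ be neither convex nor concave, and define

$$R(w)=\sum_kw_k\Big(w_k-\frac1s\Big)^2=\sum_kw_k^3-\frac2s\sum_kw_k^2+\frac1{s^2}.$$

This function is nonnegative and vanishes exactly at the uniform portfolios on $s$ arms. For every small $\lambda>0$, we construct a law $Q_\lambda$ with

$$\mathbb E_{Q_\lambda}\ell(Y_w)=v_\lambda-c_1\lambda^3R(w)+O(\lambda^4). \tag{4}$$

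Here $v_\lambda$ does not depend on $K$ or $w$. The constant $c_1>0$ and all implied constants in Steps 2 and 3 depend only on $\ell$ and $s$.

Let $Z'$ have a smooth density supported in $[-\rho,\rho]$, and put $\tilde\ell(y)=\mathbb E\,\ell(y+Z')$ on $(\rho,1-\rho)$. For small $\rho$, this smooth function is still neither convex nor concave. So there are points $a_+,a_-,a_0$ in that interval with

$$\tilde\ell''(a_+)>0>\tilde\ell''(a_-),\qquad\tilde\ell'''(a_0)\ne0.$$

Let $X_k=a+Z'+\lambda\zeta_k$, where $a$ is one of these points. The $\zeta_k\in[-2,2]$ are i.i.d. and independent of $Z'$, with mean $0$, variance $1$ and third moment $m_3$. Since $|\langle w,\zeta\rangle|\le2$, Taylor's theorem gives

$$\mathbb E\,\ell(Y_w)=\tilde\ell(a)+\frac{\lambda^2}2\tilde\ell''(a)\sum_kw_k^2+\frac{\lambda^3}6\tilde\ell'''(a)\,m_3\sum_kw_k^3+O(\lambda^4). \tag{5}$$

At $a_\pm$ we use uniform signs, so that $m_3=0$. At $a_0$ we use the variable equal to $2$ with probability $1/5$ and to $-1/2$ otherwise, or its negative. Then $m_3=\pm3/2$, and we choose the sign opposite to that of $\tilde\ell'''(a_0)$.

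Let $Q_\lambda$ mix these three laws with probabilities $\pi_+,\pi_-,\pi_0$. Fix $\pi_0>0$ so small that the two numbers $\pi_0\tilde\ell''(a_0)+(1-\pi_0)\tilde\ell''(a_\pm)$ have opposite signs, and put $c_1=\pi_0|\tilde\ell'''(a_0)|/4$. For small $\lambda$, we can split $1-\pi_0$ into $\pi_+$ and $\pi_-$ so that

$$\pi_+\tilde\ell''(a_+)+\pi_-\tilde\ell''(a_-)+\pi_0\tilde\ell''(a_0)=4c_1\lambda/s.$$

In the mixture of (5), the coefficient of $\sum w_k^2$ is then $2c_1\lambda^3/s$ and that of $\sum w_k^3$ is $-c_1\lambda^3$. This proves (4).

We also need the following stability property:

$$\text{every }w\text{ is within }\ell_1\text{-distance }6s^2R(w)^{1/3}\text{ of a uniform portfolio on }s\text{ arms.} \tag{6}$$

Put $t=R(w)^{1/3}$. The claim is trivial if $t=0$ or $(2s+1)t\ge1/s$. Otherwise, let $S=\{k:|w_k-1/s|\le t\}$. The weight outside $S$ is at most $R(w)/t^2=t$. Each arm in $S$ has weight at least $1/(2s)$, so $|S|\le2s$. Hence $\|w-\mathbf 1_S/s\|_1\le(2s+1)t<1/s$. Comparing total weights forces $|S|=s$, and (6) follows.

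**Step 3: Proof of (c).** A continuous function whose $s$-th finite differences all vanish is a polynomial of degree less than $s$. Thus, for some interval $[a-h,a+h]\subset(0,1)$ and uniform signs $\xi_i$,

$$\mathbb E\Big[\xi_1\cdots\xi_s\,\ell\Big(a+\frac hs\sum_{i\le s}\xi_i\Big)\Big]=2^{-s}\sum_{j=0}^s(-1)^{s-j}\binom sj\,\ell\Big(a-h+\frac{2hj}s\Big)\ne0.$$

By continuity, this remains true when $a$ is replaced by $a+Z$ and $\kappa$ is small. Take

$$x_k(\xi)=a+h\xi_k,\qquad Q=Q_\lambda,\qquad p=\lambda^{7/2}.$$

Choose the sign of $f$ so that, within the planted component, planting raises $\mathbb E\,\ell(Y_{w^\theta})$ by a constant $A>0$.

For uniform $\xi$, let $\Phi(w)=\mathbb E\,\ell(a+Z+h\langle w,\xi\rangle)$. This function is $\mathrm{Lip}(\ell)$-Lipschitz in $\ell_1$, and it takes one value $\Phi_*$ at all uniform portfolios on $s$ arms. Put $B=(1-p)v_\lambda+p\Phi_*$. By (4) and (6), every portfolio satisfies

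$$\mathbb E_0\,\ell(Y_w)\le B+O(\lambda^4)+\max_{t\ge0}\Big\{6s^2\,\mathrm{Lip}(\ell)\,\lambda^{7/2}t-\frac{c_1}2\lambda^3t^3\Big\}=B+O(\lambda^{15/4}).$$

On the other hand, $R(w^\theta)=0$, so

$$\mathbb E_\theta\,\ell(Y_{w^\theta})\ge B+A\lambda^{7/2}-O(\lambda^4).$$

Since $7/2<15/4$, a small fixed $\lambda$ gives (G1) and (G2) with $v=0$.

**Step 4: Proof of (b).** By (c), we may assume that $\ell$ is convex and not affine. Choose $0<h'<h<1/2$ such that $\ell$ is not affine on $[\frac12-h',\frac12+h']$. Take $s=2$, $p=1$, $f=\frac12\xi_1\xi_2$, and

$$x_k(\xi)=\tfrac12+\sigma(1+\xi_k)\ \text{ for }k\in B_1,\qquad x_k(\xi)=\tfrac12+h\xi_k\ \text{ for }k\notin B_1.$$

For $i\in B_1$ and $j\notin B_1$, let $\Lambda(t)$ be the null value of $\mathbb E\,\ell(Y_w)$ at $w=te_i+(1-t)e_j$. The function $\Lambda$ is convex and $\mathrm{Lip}(\ell)$-Lipschitz.

Since $\ell(\frac12-h)+\ell(\frac12+h)>2\ell(\frac12)$, we may fix small $\sigma>0$ and $\kappa<h-h'$ such that all rewards lie in $[0,1]$ and $\Lambda(0)>\Lambda(1)$. Next fix a small $t_0>0$ with $\Lambda(t_0)>\Lambda(1)$ and $(1-t_0)h>h'+\kappa/2$. By convexity, $\Lambda(t)\le\Lambda(t_0)$ for $t\ge t_0$.

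Under $\nu^\theta$, the portfolio $t_0e_{\theta_1}+(1-t_0)e_{\theta_2}$ has mean $v=\frac12+t_0\sigma$ and expected utility $b=\Lambda(t_0)+A$, where

$$A=\tfrac12\,\mathbb E\big[\xi_1\xi_2\,\ell\big(\tfrac12+Z+t_0\sigma(1+\xi_1)+(1-t_0)h\xi_2\big)\big].$$

Given $Z$, this is a positive multiple of a mixed second difference of $\ell$. Such a difference integrates the nonnegative measure $\ell''$ against a kernel that is positive between the extreme nodes. The nodes enclose $[\frac12-h',\frac12+h']$, so $A>0$.

Under the null, a portfolio with total weight $t$ on $B_1$ has mean $\frac12+t\sigma$. It is a convex combination of portfolios $te_i+(1-t)e_j$, so its expected utility is at most $\Lambda(t)$. If its mean exceeds $v-\Gamma$, then $t>t_0-\Gamma/\sigma$, and

$$\Lambda(t)\le\Lambda(t_0)+\mathrm{Lip}(\ell)\,\Gamma/\sigma\le b-\Gamma$$

for small $\Gamma$. This proves (G1) and (G2). □

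**Lemma 7.** *A Lipschitz functional that is not risk-averse has a local utility that is not concave.*

*Proof.* Take $G_0\preceq G_1$ with $U(G_1)-U(G_0)=3a>0$. For an integer $m$, let $\Pi$ move the mass at each point to the two adjacent points of the grid $\{0,1/m,\dots,1\}$, preserving its mean. Then $W_1(\Pi G,G)\le1/m$, so $U(\Pi G_1)-U(\Pi G_0)\ge2a$ for large $m$.

By Rademacher's theorem, the restriction of $U$ to the simplex of laws on the grid is differentiable almost everywhere. If its derivative in the direction $\Pi G_1-\Pi G_0$ were almost everywhere at most $a$, then Fubini's theorem and continuity would give $U(\Pi G_1)-U(\Pi G_0)\le a$. So this derivative exceeds $a$ at some interior point of differentiability $F_m$.

Represent the gradient at $F_m$ by a function $\ell_m$ on the grid with $\ell_m(0)=0$, and interpolate linearly. Moving mass between adjacent grid points shows that $\ell_m$ is $L$-Lipschitz. Moreover, $\int\ell_m\,d\Pi G=\int\ell_m\,dG$ for every $G$. Hence $\int\ell_m\,d(G_1-G_0)>a$, and

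$$\Big|U((1-\eta)F_m+\eta G)-U(F_m)-\eta\int\ell_m\,d(G-F_m)\Big|\le\frac{L\eta}m+o(\eta).$$

For fixed $m$, the term $o(\eta)$ is uniform in $G$.

By the Arzelà–Ascoli theorem, a subsequence of $(\ell_m)$ converges uniformly to a Lipschitz function $\ell$. Taking $m$ large in this subsequence and then $\eta$ small gives (3). Finally, $\int\ell\,d(G_1-G_0)\ge a>0$, so $\ell$ is not concave. □

### 3.3 Lower Bound for Rank-Dependent Utilities

**Theorem 8.** *In cases (ii), (iii) and (iv) of Theorem 3, we have $\omega(U)\ge2$, $\omega(U)\ge D$ and $\omega(U)=\infty$, respectively.*

*Proof.* If $g$ is affine, then $u$ itself is a local utility, and all three claims follow from Theorem 6. Assume from now on that $g$ is not affine.

Let $\tau_0<\dots<\tau_j$ be points of $(0,1)$ at which $g$ is differentiable, and let $0=y_0<\dots<y_{j+1}=1$. Let $F$ be the CDF equal to $\tau_i$ on $[y_i,y_{i+1})$. Differentiating (1), as in Chew *et al.* (1987), gives

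$$U((1-\eta)F+\eta G)=U(F)-\eta\int_0^1g'(F)\,(G-F)\,u'+o(\eta)$$

uniformly in $G$. Integration by parts shows that a continuous function $\ell$ with

$$\ell=g'(\tau_i)\,u+\text{constant}\qquad\text{on each }[y_i,y_{i+1}]$$

is a local utility.

We evaluate $u'$ and $g'$ only at interior points where they exist. A Lipschitz function whose derivative is nonincreasing on that set is concave, and similarly for convexity. Also, $u'>0$ on a set of positive measure. We write $\ell'_-$ and $\ell'_+$ for one-sided derivatives.

**Case 1)** *$g$ is convex.* Choose $\tau_0<\tau_1$ with $g'(\tau_0)<g'(\tau_1)$. Whenever $u'(y_1)>0$, we have $\ell'_-(y_1)<\ell'_+(y_1)$. So $\ell$ is not concave, and $\omega(U)\ge2$. If $u$ is not convex, choose $y_1<y$ with $u'(y_1)>u'(y)\ge0$. Then also $\ell'_+(y_1)>\ell'(y)$, so $\ell$ is not convex.

**Case 2)** *$g$ is concave and $u$ is not.* Choose $\tau_0<\tau_1$ with $g'(\tau_0)>g'(\tau_1)$, and $y<y_1$ with $0\le u'(y)<u'(y_1)$. Then $\ell'(y)<\ell'_-(y_1)$ and $\ell'_-(y_1)>\ell'_+(y_1)$.

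**Case 3)** *$g$ is neither convex nor concave.* Choose $\tau_0<\tau_1<\tau_2$ such that $g'(\tau_1)$ is strictly above both $g'(\tau_0)$ and $g'(\tau_2)$, or strictly below both. Choose $y_1<y_2$ at which $u'>0$. The slope of $\ell$ jumps up at one of these points and down at the other.

Whenever (iv) holds, we have thus found a local utility that is neither convex nor concave and has a kink. It is not a polynomial, so Theorem 6(c) applies for every $s$. □

### 3.4 Lower Bound for Quantile Constraints

For quantiles, symmetry can replace Step 2. This gives explicit rates at every level and threshold.

**Theorem 9.** *Fix $\alpha,\beta\in(0,1)$.*

*(a) There is a constant $c=c(\alpha,\beta)>0$ with the following property. If $0<\epsilon<1$, $0<\gamma\le c$, and $d$ is an integer with*

$$1\le d\le c\,\max\big\{\min\{1/\gamma,\,1/\epsilon^2\},\ \ln(1/\epsilon)\big\},$$

*then $N_{\alpha,\beta}(K,\epsilon,\gamma)\ge(cK/d)^d$ for all $K\ge d/c$.*

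*(b) If $\gamma=0$, $\epsilon<\alpha/2$ and $K\ge2$, then no $(\epsilon,\delta)$-correct learner exists for any $\delta<1$.*

*Proof.* Put $h=\frac14\min\{\beta,1-\beta\}$, $\eta=\min\{\alpha,1-\alpha\}$ and $\beta'=\beta-\gamma$. We take $c\le h/8$, so all rewards below lie in $[0,1]$.

For (a), we construct a planted family of order $d$ and a number $A\in(0,1/2]$ such that

$$\mathbb P_0(Y_w\ge\beta')=\tfrac12\ \text{ for all }w,\qquad\mathbb P_\theta(Y_{w^\theta}\ge\beta)\ge\tfrac12+A. \tag{7}$$

We then use this family with probability $\eta$. With probability $\alpha-\eta(\frac12+A)$ all arms return $1$, and otherwise all return $0$. In the mixture, $w^\theta$ is feasible for $\nu^\theta$, while $\mathbb P_0(Y_w\ge\beta')=\alpha-\eta A$ for all $w$. If $\epsilon\le\eta A/2$, we may therefore take $\Delta=\eta A/2$ in Lemma 4.

In both constructions, $Y_w-\beta'$ has a symmetric density under the null, which gives the first part of (7).

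**Case 1)** $d\le c\min\{1/\gamma,1/\epsilon^2\}$. We use the correlation between parity and majority, as in Kalai *et al.* (2008). Let $s=2j+1\in\{d,d+1\}$, and take

$$p=1,\qquad\kappa=h/s,\qquad x_k(\xi)=\beta'+h\xi_k,\qquad f=\tfrac12(-1)^j\xi_1\cdots\xi_s.$$

For small $c$, we have $\gamma\le h/(2s)$. Hence $Y_{w^\theta}\ge\beta$ whenever $\sum_i\xi_{\theta_i}>0$. Under $\nu^\theta$, this event has probability

$$\frac12+\frac{(-1)^j}{2^{s+1}}\sum_{i=0}^j(-1)^i\binom si=\frac12+\frac1{4^{j+1}}\binom{2j}j\ge\frac12+\frac1{8\sqrt s}.$$

We take $A=1/(8\sqrt s)$.

**Case 2)** $d\le c\ln(1/\epsilon)$. Let $s=64d$, and let $\mathcal C$ be the subgroup of $\{\pm1\}^s$ generated by $8d$ independent uniform elements. A nontrivial character equals $1$ throughout $\mathcal C$ with probability $256^{-d}$. There are at most $(64e)^d<256^d$ characters of degree at most $d$. So we can fix $\mathcal C$, with $|\mathcal C|\le2^{8d}$, on which no nontrivial one of them is identically $1$. The function

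$$f=\tfrac12\big(2^s\mathbf 1_{\mathcal C}/|\mathcal C|-1\big)$$

then has $\hat f(I)=0$ for $|I|\le d$, and $\|f\|_2^2\le2^s$.

Take $p=1/2$, $\kappa=h/4$ and $x_k(\xi)=\beta'-\frac34h+h\xi_k$. Let $Q$ be the law of $(\beta'+\frac34h+Z)\mathbf 1+h\xi$ with uniform $\xi$.

In the planted component, $\xi_\theta=\mathbf 1$ with probability at least $2^{-8d-1}$, and then $Y_{w^\theta}\ge\beta'+h/8\ge\beta$. Under $Q$, the same inequality holds unless the average of $\xi_\theta$ is below $-1/2$. By Hoeffding's inequality, this exception has probability at most $e^{-8d}$. Therefore

$$\mathbb P_\theta(Y_{w^\theta}\ge\beta)\ge\tfrac12+2^{-8d-2}-\tfrac12e^{-8d}\ge\tfrac12+2^{-8d-3}.$$

We take $A=2^{-8d-3}$.

In both cases, $\epsilon\le\eta A/2$ and $n\ge K/(128d)$ when $c$ is small. Moreover, $\iota\le(C/n)^d$ and $\Delta\ge C^{-d}$ for a constant $C=C(\alpha,\beta)$. After decreasing $c$, we have $\iota\le\Delta^2/2$ and $1/(32\iota)\ge(cK/d)^d$. Lemma 4 proves (a).

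For (b), let $t\in(0,1)$ be unknown and let $\zeta$ be uniform on $[-h,h]$. With probability $\alpha$, arm $1$ returns $\beta+(1-t)\zeta$ and every other arm returns $\beta-t\zeta$, so that $Y_w=\beta+(w_1-t)\zeta$. Otherwise all arms return $0$. Then $\mathbb P(Y_w\ge\beta)$ equals $\alpha$ if $w_1=t$, and $\alpha/2$ if not. A correct answer must have $w_1=t$.

Draw $t$ uniformly. As long as its posterior has a density, the next portfolio has $w_1\ne t$ almost surely. The observation then has a density with respect to Lebesgue measure plus an atom at $0$, so by Bayes' rule the new posterior again has a density. By induction, the returned portfolio has $w_1=t$ with probability zero. □

Taking $d$ proportional to $K$ in (a) shows that $2^{\Omega(K)}$ pulls are needed when $\gamma=O(1/K)$ and $\epsilon=O(1/\sqrt K)$.

## 4 Algorithms

Call a functional $V$ *regular* if it is $1$-Lipschitz, convex under mixtures of laws, and concave as a function of the underlying random variable. An example is $\int\ell\,dF$ for a concave $1$-Lipschitz $\ell$.

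Algorithm 1 looks for a portfolio that meets given targets for several regular functionals. It is a greedy method in the style of Zhang (2003), and it compares only $K$ portfolios in each iteration. Adding noise to the observed return smooths the problem at a cost that does not depend on $K$.

> **Algorithm 1** Greedy-Portfolio
>
> **Input:** regular $V_1,\dots,V_J$, targets $b_1,\dots,b_J$, accuracy $\epsilon_0\in(0,1)$, confidence $\delta$.
>
> Set $\sigma=\epsilon_0/3$, $h=\sigma^3/(11J)$, $M=\lceil\ln(2J/\sigma^2)/(2h)\rceil$, $m=\lceil h^{-4}\ln(2KM/\delta)\rceil$ and $w=e_1$.
>
> **Repeat $M$ times:**
> 1. For each arm $k$, pull $w^k=(1-h)w+he_k$ a total of $m$ times.
> 2. Replace each observation $y$ by $(1-\sigma)y+\sigma Z$, with a fresh $Z$ uniform on $[0,1]$. Let $\hat F_k$ be the resulting empirical law for $w^k$.
> 3. Replace $w$ by a $w^k$ that minimizes $\sum_j\big(b_j-\sigma-V_j(\hat F_k)\big)_+^2$.
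>
> **Return** $w$.

**Theorem 10.** *Let $K\ge2$ and $\epsilon,\delta\in(0,1/2)$. There are $(\epsilon,\delta)$-correct learners that use at most the following numbers of pulls.*

*(a) $C(U,\epsilon)\,K\ln(K/\delta)$, if $U$ is Lipschitz and risk-averse.*

*(b) $K\ln(K/\delta)\,\mathrm{poly}(L/\epsilon)$, if $U$ is rank-dependent with concave $u$ and $g$.*

*(c) $K^2\ln(K/\delta)\,\mathrm{poly}(L/\epsilon)$, if $U$ is rank-dependent with convex $u$ and $g$.*

*(d) $C(u)\,K^D\epsilon^{-2}\ln(K/\delta)$, if $U(F)=\int u\,dF$ for a polynomial $u$ of degree $D\ge1$.*

*(e) $(C(1+K/d))^d\ln(K/\delta)$ for the quantile constraint with $\gamma\in(0,1)$, where $d=\lceil C\gamma^{-1}\ln(1/\epsilon)\rceil$ and $C$ is an absolute constant.*

*Proof.* We use Lemmas 11 and 12, which are proved at the end of this section. Let $w^*$ be an optimal feasible portfolio.

For (a)–(c), it suffices to produce a list $\mathcal L$ that contains an $\epsilon/3$-correct answer with probability at least $1-\delta/2$. Indeed, the empirical CDF of $m$ samples satisfies

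$$\mathbb P(\|\hat F-F\|_\infty>r)\le2e^{-2mr^2} \tag{8}$$

(Massart 1990). So $O(L^2\epsilon^{-2}\ln(|\mathcal L|/\delta))$ pulls per candidate estimate all values of $U$ and $\mu$ on $\mathcal L$ within $\epsilon/3$, with probability at least $1-\delta/2$. Among the candidates with $\hat U\ge\beta-2\epsilon/3$, the one with the highest $\hat\mu$ is then $\epsilon$-correct.

**(a)** There is an $\epsilon'\in(0,\epsilon/3]$ such that

$$\int|y-t|\,dF\le\int|y-t|\,dG+\epsilon'\ \text{ for all }t\in[0,1]\quad\Longrightarrow\quad U(F)\ge U(G)-\epsilon/3. \tag{9}$$

Otherwise, by compactness in $W_1$, a limit of counterexamples would satisfy $F\preceq G$ and $U(F)<U(G)$. The premise at $t=1$ also shows that the mean of $F$ is at least the mean of $G$ minus $\epsilon'$.

Choose $t_1,\dots,t_J$ so that every point of $[0,1]$ is within $\epsilon'/4$ of one of them, and let $V_j(F)=-\int|y-t_j|\,dF$. Run Algorithm 1 with accuracy $\epsilon'/4$ and confidence $\delta/2$ for every target vector whose entries are multiples of $\epsilon'/4$ in $[-2,0]$. The number of runs does not depend on $K$.

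One target vector is obtained by rounding down the values $V_j(\nu_{w^*})$. By Lemma 11, its output $w$ satisfies the premise of (9) with $F=\nu_w$ and $G=\nu_{w^*}$, so $w$ is $\epsilon/3$-correct. This decomposition into convex problems is in the spirit of Mao and Wang (2020).

**(b)** For concave $g$, the map $Y\mapsto\int F_Y^{-1}\,dg$ is a mixture of the lower-tail means $\max_t\{t-\mathbb E(t-Y)_+/\tau\}$ (Rockafellar and Uryasev 2000). It is therefore monotone and concave. Composing it with the concave function $u$ shows that $U$ is concave in the random variable. By (1), $U$ is also convex in $F$, so $U/L$ is regular.

Run Algorithm 1 with $V_1=U/L$, $V_2$ equal to the mean, $b_1=\beta/L$, accuracy $\epsilon/(6L)$ and confidence $\delta/2$. Letting $b_2$ range over the multiples of $\epsilon/6$ in $[0,1]$ gives the required list.

**(c)** The same reasoning with upper-tail means shows that $w\mapsto U(\nu_w)$ is convex. Its maximum over the polytope of portfolios with mean $\mu^*$ is attained at a vertex, which has at most two nonzero weights (cf. Hillestad and Jacobsen 1980). So some optimal portfolio uses at most two arms. We list all two-arm portfolios on a grid of mesh at most $\epsilon/(3L)$.

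**(d)** By Lemma 12, we can estimate $U$ and $\mu$ within $\epsilon/2$ at all portfolios simultaneously. We return a maximizer of $\hat\mu$ subject to $\hat U\ge\beta-\epsilon/2$.

**(e)** We use a standard polynomial approximation of a threshold (cf. Diakonikolas *et al.* 2010). By Jackson's theorem, a $1$-Lipschitz function on $[0,1]$ is uniformly within $O(1/k)$ of a polynomial of degree $k$. So some polynomial $q_1$ of degree $O(1/\gamma)$ is within $1/4$ of the ramp that rises from $0$ at $\beta-\gamma$ to $1$ at $\beta$.

The polynomial $q_2=(4q_1+1)/6$ maps $[0,1]$ into $[0,1]$. It is at most $1/3$ to the left of the ramp and at least $2/3$ to its right. Put $q(y)=\mathbb P(\mathrm{Bin}(k,q_2(y))>k/2)$, with $k=O(\ln(1/\epsilon))$ sufficiently large. Then $q$ is a polynomial of degree at most $d$ with values in $[0,1]$, and

$$\mathbf 1\{y\ge\beta\}-\epsilon/4\le q(y)\le\mathbf 1\{y\ge\beta-\gamma\}+\epsilon/4\qquad\text{on }[0,1].$$

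Use Lemma 12 to estimate $\mathbb E\,q(Y_w)$ and $\mu(w)$ uniformly within $\epsilon/4$. Maximize $\hat\mu$ over the portfolios whose estimate of $\mathbb E\,q(Y_w)$ is at least $\alpha-\epsilon/2$. This set contains $w^*$, and all its members satisfy $\mathbb P(Y_w\ge\beta-\gamma)\ge\alpha-\epsilon$. The bound on the number of pulls follows from $\binom{K+d}d\le(e(1+K/d))^d$ and $\epsilon^{-2}\le e^{O(d)}$. □

**Lemma 11.** *Algorithm 1 uses $K\ln(K/\delta)\,\mathrm{poly}(J/\epsilon_0)$ pulls. If some $w^*$ satisfies $V_j(\nu_{w^*})\ge b_j$ for all $j$, then with probability at least $1-\delta$ the output satisfies $V_j(\nu_w)\ge b_j-\epsilon_0$ for all $j$.*

*Proof.* The number of pulls is $KMm$. Let $\tilde\nu_w$ be the law of $(1-\sigma)Y_w+\sigma Z$, so that $W_1(\tilde\nu_w,\nu_w)\le\sigma$. Put

$$a_j(w)=b_j-\sigma-V_j(\tilde\nu_w),\qquad\Psi(w)=\sum_ja_j(w)_+^2.$$

Each $a_j$ is convex and $a_j(w^*)\le0$. The Lipschitz property gives $a_j\le1$ and $|a_j(w^k)-a_j(w)|\le h$.

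Let $\bar w=(1-h)w+hw^*$, and draw $k$ from $w^*$. Given $X$, the difference $(1-\sigma)(Y_{w^k}-Y_{\bar w})$ has mean zero and absolute value at most $h$. The conditional CDF of $(1-\sigma)Y_{\bar w}+\sigma Z$ is piecewise linear, with two kinks and slope at most $1/\sigma$. Adding the difference changes this CDF only within distance $h$ of the kinks, and by at most $h/\sigma$. Hence

$$W_1\Big(\sum_kw_k^*\,\tilde\nu_{w^k},\ \tilde\nu_{\bar w}\Big)\le4h^2/\sigma .$$

Convexity of $V_j$ under mixtures, followed by convexity of $a_j$, gives

$$\sum_kw_k^*\,a_j(w^k)\le a_j(\bar w)+4h^2/\sigma\le(1-h)\,a_j(w)+4h^2/\sigma .$$

Using $(a+z)_+^2\le a_+^2+2a_+z+z^2$, we obtain

$$\min_k\Psi(w^k)\le\sum_kw_k^*\,\Psi(w^k)\le(1-2h)\Psi(w)+9Jh^2/\sigma .$$

By (8), with probability at least $1-\delta$ all $KM$ empirical CDFs are accurate within $h^2$. Each value $\Psi(w^k)$ is then estimated within $3Jh^2\le Jh^2/\sigma$. So every iteration satisfies $\Psi_{\rm new}\le(1-2h)\Psi_{\rm old}+11Jh^2/\sigma$. After $M$ iterations,

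$$\Psi(w)\le Je^{-2hM}+\frac{11Jh}{2\sigma}\le\sigma^2.$$

Thus $a_j(w)\le\sigma$, and $V_j(\nu_w)\ge b_j-3\sigma$. □

**Lemma 12.** *Let $q$ be a polynomial of degree at most $d$ with $|q|\le B$ on $[0,1]$, where $B\ge1$, and put $H=\binom{K+d}d$. With probability at least $1-\delta$, a total of $O(30^dHB^2\epsilon^{-2}\ln(H/\delta))$ pulls suffices to estimate $\mathbb E\,q(Y_w)$ within $\epsilon$ for all $w$ simultaneously.*

*Proof.* On the simplex, $\mathbb E\,q(Y_w)$ agrees with a homogeneous polynomial $P(w)=\sum S_{k_1\dots k_d}w_{k_1}\cdots w_{k_d}$, where $S$ is a symmetric tensor. The polarization identity states that

$$S_{k_1\dots k_d}=\frac1{d!}\sum_{\emptyset\ne I\subseteq\{1,\dots,d\}}(-1)^{d-|I|}\,|I|^d\,P\Big(\frac1{|I|}\sum_{i\in I}e_{k_i}\Big).$$

At most $H$ portfolios occur on the right, over all entries of $S$. By Hoeffding's inequality, the stated number of pulls estimates $P$ at all of them within $\epsilon/(2e)^d$. Since $2^dd^d/d!\le(2e)^d$, every entry of $S$ is then known within $\epsilon$. As $\|w\|_1=1$, so is $P(w)$. □

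Theorems 6, 8 and 10 together prove Theorem 3.

## 5 Discussion and Concluding Remarks

Artzner *et al.* (1999) objected to value at risk because it can penalize diversification. Our results give a statistical counterpart of that objection. Among distortion risk measures with Lipschitz weighting, the coherent ones, which are those with concave $g$, are exactly the ones with exponent $1$. Smoothing a quantile constraint does not remove the difficulty: replacing the indicator of $\{Y_w\ge\beta\}$ by a logistic curve centered at $\beta$ gives case (iv) of Theorem 3.

The difficulty comes from the feedback. If the whole vector $X$ were observed, uniform convergence over halfspaces would solve the quantile problem with $O(K/\epsilon^2)$ samples at constant confidence, even for $\gamma=0$. Also, the proofs of Theorems 6(c) and 9 never use the objective, so these bounds apply already to finding a nearly feasible portfolio.

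Several questions remain open. Outside the rank-dependent family, we characterize exponent $1$ and give lower bounds, but we do not determine the higher exponents. The learner for a general risk-averse functional uses a number of runs that is exponential in $1/\epsilon'$. The bounds for quantiles differ by a logarithm in the exponent when $\gamma=\epsilon$, and by more when $\gamma$ is much smaller than $\epsilon^2$. Finally, our lower bounds use dependent arms and a common noise term that a long-only portfolio cannot cancel. They do not cover independent arms or short selling.
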